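\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Exact $V$-cycle convergence factors for an elliptic distributed control problem on the unit square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multigrid methods for saddle-point systems are usually tuned by means of a smoothing factor, which in general only predicts the speed of the multilevel iteration. In this work, we prove that the prediction is exact for the stiffness-based Braess-Sarazin relaxation proposed by He for distributed control of the Poisson equation. We consider bilinear elements on uniform grids of the unit square, Dirichlet boundary conditions, and the undamped form of the relaxation. With exact Schur complement solves and $1\le\nu_1,\nu_2\le3$, the $V(\nu_1,\nu_2)$-cycle has convergence factor exactly $3^{-(\nu_1+\nu_2)}$, for every regularization parameter, grid size and number of levels. With seven or more smoothing steps, this identity fails on fine grids, even for the two-grid method. We then replace the Schur complement solve by a sufficiently large but fixed number of Richardson sweeps with explicit weights. The resulting $V(1,1)$-, $V(2,2)$- and $V(3,3)$-cycles have linear cost, and their convergence factors are still exactly $1/9$, $1/81$ and $1/729$. The required number of sweeps is an absolute constant, which we do not compute.
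\end{abstract}

\section{Introduction}\label{sec:intro}

We study multigrid solvers for the following control problem on $\Omega=(0,1)^2$, see \cite{RDW}. Given a target $\hat u$ and a regularization parameter $\beta>0$, minimize
\begin{equation}\label{eq:cost}
\mathcal J(u,f)=\frac12\|u-\hat u\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\end{equation}
over states $u$ and controls $f$ related by
\begin{equation}\label{eq:state}
-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Nonzero boundary data would only change the right-hand side of the discrete system.

Two kinds of results are available for monolithic multigrid applied to this problem. The first kind is rigorous and multilevel, but does not identify the convergence factor. Robustness in $\beta$ of $W$-cycles with sufficiently many smoothing steps is proved in \cite{BLS,SSZ,TZ}, on more general meshes than ours; in \cite{BLS}, robustness of the $V$-cycle is a numerical observation. The second kind is quantitative, but involves only one or two grids. Local Fourier analysis (LFA) gives two-grid estimates for collective relaxation in \cite{BKK,PT}, and optimal smoothing factors in \cite{HL}.

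He \cite{He} proposed a Braess-Sarazin relaxation (BSR) \cite{BS} in which the five-point Laplacian replaces the inverse of the mass matrix, and showed that its optimal smoothing factor is $\frac13$. The computations in \cite{He} suggest more. The sampled two-grid factor equals $3^{-\nu}$ for $\nu\le4$ smoothing steps, whatever $\beta$ and $h$ are, and measured $W$-cycle factors are close to these values. This does not follow from the smoothing factor. The mass-based smoother for the Poisson equation has the same scalar symbol, but its two-grid factor for $\nu=4$ is $0.029$, not $3^{-4}\approx0.012$ \cite{GH}. In addition, exact BSR needs an expensive Schur complement solve, and the question whether an inexact solve can keep the same factor is examined in \cite{He} only numerically.

In this work, we determine the convergence factor of the full multilevel iteration. We use bilinear elements on uniform grids and the undamped relaxation ($\alpha=\frac43$ and $\omega=1$ in the notation of \cite{He}). We prove the following for every $\beta>0$.
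\begin{itemize}
\item With exact BSR and $1\le\nu_1,\nu_2\le3$, the $V(\nu_1,\nu_2)$- and $W(\nu_1,\nu_2)$-cycles have spectral radius exactly $3^{-(\nu_1+\nu_2)}$, on any number of levels (Theorem~\ref{thm:exact}).
\item Six steps is the limit. With seven or more, the two-grid factor on fine grids exceeds the corresponding power of the smoothing factor (Theorem~\ref{thm:threshold}).
\item With a sufficiently large, fixed number of explicitly weighted Richardson sweeps on the Schur complement, and a coarsest mesh of size at most $4\times4$, the $V(\nu,\nu)$-cycle has linear cost and spectral radius exactly $9^{-\nu}$ for $\nu=1,2,3$ (Theorem~\ref{thm:inexact}).
\end{itemize}
Thus neither the recursion nor the inexact solve increases the convergence factor. We are not aware of an earlier exact $V$-cycle convergence factor for an optimal control system. The last result does not follow from the first by continuity, because a fixed number of sweeps leaves the smooth components of the Schur complement system essentially unsolved.

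Several of our tools are known. Fourier analysis in a sine basis is classical \cite{TOS}; see also \cite{RGZ}. That exact BSR restores the constraint and ignores the old multiplier goes back to \cite{BS}, and inexact variants are analyzed in \cite{Zul}. Our induction over levels is that of McCormick \cite{McC}, in a nonnested setting as in Bramble, Pasciak and Xu \cite{BPX}. Napov and Notay \cite{NN} combined McCormick's bound with Fourier analysis for positive definite problems, and Chen \cite{Chen} analyzed $V$-cycles for saddle-point systems as constrained minimization methods. The new ingredients are a two-level inequality with the best possible constant, uniformly in $\beta$, and an argument showing that the remainder in this inequality absorbs the effect of the inexact solves on all levels.

Section~\ref{sec:disc} describes the discrete system and the algorithms. Sections~\ref{sec:exact} and~\ref{sec:inexact} treat exact and inexact relaxation, respectively, and Section~\ref{sec:concl} concludes.

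\section{Discretization and relaxation}\label{sec:disc}

Let $N_0\ge2$, $L\ge1$, $N_k=2^kN_0$ and $h_k=1/N_k$ for $0\le k\le L$. Let $V_k\subset H^1_0(\Omega)$ be the $Q_1$ space on the uniform mesh of size $h_k$, with mass matrix $M$ and stiffness matrix $K$. We omit the level index when no confusion can arise. The optimality system for $z=(v,\tau)$, where $v=(f,u)$ and $\tau$ is the multiplier, has the matrix
\[
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
A=\begin{pmatrix}2\beta M&0\\0&M\end{pmatrix},\qquad
B=\begin{pmatrix}-M&K\end{pmatrix}.
\]
Let $A_{fd}$ be the five-point approximation of $-\Delta$ on the same mesh. Following \cite{He}, put
\[
C_f^{-1}=\begin{pmatrix}\frac1{2\beta}A_{fd}&0\\0&A_{fd}\end{pmatrix},\qquad
\Sigma=BC_f^{-1}B^T=\frac1{2\beta}MA_{fd}M+KA_{fd}K .
\]
Given the residual $(\varrho_v,\varrho_\tau)$, one relaxation step adds $\omega(\delta v,\delta\tau)$ to the iterate, where
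\begin{align}
\delta\tau&=\bigl(I-r(\Sigma)\bigr)\Sigma^{-1}\bigl(BC_f^{-1}\varrho_v-\alpha\varrho_\tau\bigr),\label{eq:bsr1}\\
\delta v&=\alpha^{-1}C_f^{-1}\bigl(\varrho_v-B^T\delta\tau\bigr).\label{eq:bsr2}
\end{align}
The function $r$ describes the error of the Schur complement solve. Throughout the paper,
\[
\alpha=\tfrac43,\qquad\omega=1 .
\]
This pair has the optimal ratio $\omega/\alpha=\frac34$ found in \cite{He}. The experiments there use other pairs with the same ratio.

\medskip\noindent{\bf Exact Braess-Sarazin relaxation}: Here $r=0$.

\medskip\noindent{\bf Inexact Braess-Sarazin relaxation}: For an integer $m\ge1$, we take
\begin{equation}\label{eq:poly}
r(\Sigma)=\Bigl(I-\frac{\Sigma^2}{\Lambda_*^2}\Bigr)^{2}\Bigl(I-\frac{\Sigma^2}{\Lambda^2}\Bigr)^{m},\qquad
\Lambda=\frac{4h^2}{\beta}+\frac{128}{h^2},\quad
\Lambda_*=\frac{2h^2}{9\beta}+\frac{64}{h^2}.
\end{equation}
Then \eqref{eq:bsr1} consists of $2m+4$ Richardson sweeps from a zero initial guess: $m$ pairs with weights $\pm1/\Lambda$ and two pairs with weights $\pm1/\Lambda_*$. Only sparse matrix-vector products are needed.

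\medskip
Let $\mathcal S_k$ be the error-propagation operator of one step. Let $P$ be bilinear interpolation in each component, so that $\mathcal L_{k-1}=P^T\mathcal L_kP$, and put $T_k=\mathcal L_{k-1}^{-1}P^T\mathcal L_k$.

\begin{definition}
The multigrid error-propagation operator with cycle index $\gamma\ge1$, $\nu_1$ pre-smoothing steps and $\nu_2$ post-smoothing steps is given by
\begin{equation}\label{eq:E}
E_0=0,\qquad E_k=\mathcal S_k^{\nu_2}\bigl(I-P(I-E_{k-1}^\gamma)T_k\bigr)\mathcal S_k^{\nu_1}.
\end{equation}
The convergence factor is the spectral radius $\rho(E_L)$.
\end{definition}
The $V$-cycle is $\gamma=1$, the $W$-cycle is $\gamma=2$, and the two-grid method is $L=1$.

Below, $c,C,C_0,C_1$ denote positive absolute constants. In particular, they do not depend on $\beta$, the mesh, $L$ or $m$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The norm $\|\cdot\|$ is Euclidean.

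\section{Convergence analysis for exact relaxation}\label{sec:exact}

\subsection{Fourier representation of the multigrid components}

Let $I_k=\{1,\dots,N_k-1\}^2$. For $n\in I_k$, let $\psi_{k,n}\in V_k$ be the $L^2$-normalized interpolant of the product of sines with wave numbers $\pi n_1$ and $\pi n_2$. These functions form an orthonormal basis of $V_k$. To the mode $n$ on level $k$ we attach
\[
\boldsymbol\theta=\pi h n,\qquad x_i=\cos\theta_i,\qquad w_i=1-x_i,\qquad w=w_1+w_2 .
\]
Its nodal vector is an eigenvector of $M$, $K$ and $A_{fd}$, with eigenvalues
\[
\widetilde M=\frac{h^2}9(2+x_1)(2+x_2),\qquad
\widetilde K=\frac23(4-x_1-x_2-2x_1x_2),\qquad
\widetilde A_{fd}=\frac{2w}{h^2}.
\]
With $\mu=\sqrt{2\beta}/h^2$ and $\ell(x)=6(1-x)/(2+x)$, we define
\[
t=\tfrac34\widetilde A_{fd}\widetilde M=\tfrac16w(2+x_1)(2+x_2),\qquad s=1-t,\qquad
\lambda=\sqrt{2\beta}\,\widetilde K/\widetilde M=\mu\bigl(\ell(x_1)+\ell(x_2)\bigr),
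\]
as well as $\kappa=\sqrt{1+\lambda^2}$ and $\phi=\arctan\lambda$. Note that $w/6\le t\le3w/2$ and $2\mu w\le\lambda\le6\mu w$.

Let $f_n,u_n,\tau_n$ be the coefficients of an error $z$ in this basis. In each mode, we use the coordinates
\begin{equation}\label{eq:coord}
\xi=\sqrt{2\beta}f_n\sin\phi+u_n\cos\phi,\qquad
\eta=\sqrt{2\beta}f_n\cos\phi-u_n\sin\phi,\qquad
\zeta=\eta-\frac{\kappa\tau_n}{\sqrt{2\beta}} .
\end{equation}
The same letters denote the vectors of these coordinates over $I_k$. Then $Bv=0$ if and only if $\eta=0$. Moreover,
\begin{equation}\label{eq:forms}
\begin{gathered}
\|v\|_A^2:=v^TAv=\|\xi\|^2+\|\eta\|^2,\qquad \tau^TBA^{-1}B^T\tau=\|\eta-\zeta\|^2,\\
[z,z]:=z^T\mathcal Lz=\|\xi\|^2+\langle\eta,2\zeta-\eta\rangle .
\end{gathered}
\end{equation}

For $n\in I_{k-1}$, the \emph{block} of $n$ on level $k$ consists of the low mode $n^0=n$ and the high modes
\[
n^1=(N_k-n_1,n_2),\qquad n^2=(n_1,N_k-n_2),\qquad n^3=(N_k-n_1,N_k-n_2).
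\]
Within a block, $x_i$, $w_i$ and $w$ always refer to the low mode, so $0<x_i<1$. The high modes have cosines $(-x_1,x_2)$, $(x_1,-x_2)$ and $(-x_1,-x_2)$. On other quantities, a subscript $j$ refers to $n^j$, and a subscript $H$ refers to $n$ on level $k-1$. The modes that lie in no block have a vanishing cosine and are orthogonal to $V_{k-1}$. We call them \emph{isolated}.

In one dimension, interpolating a coarse sine gives the two fine harmonics with amplitudes $(1+x)/2$ and $-(1-x)/2$. Their squared $L^2$ norms are proportional to $2+x$ and $2-x$. Hence $\psi_{k-1,n}=\sum_{j=0}^3q_j\psi_{k,n^j}$, where $q_0>0$ and
\begin{equation}\label{eq:q}
\begin{gathered}
q_0^2=(1-W_1)(1-W_2),\quad q_1^2=W_1(1-W_2),\quad q_2^2=(1-W_1)W_2,\quad q_3^2=W_1W_2,\\
W_i=w_i^2\,\Phi(w_i),\qquad \Phi(w)=\frac{1+w}{4(3-4w+2w^2)} .
\end{gathered}
\end{equation}
The function $\Phi$ increases on $[0,1]$, and $\Phi(1)=\frac12$. We put
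\[
p_j=q_j\cos(\phi_j-\phi_H),\qquad \sigma_j=q_j\sin(\phi_j-\phi_H),\qquad g_j=q_j\kappa_j/\kappa_H .
\]

\begin{lemma}\label{lem:rep}
In each mode, with $r$ denoting the eigenvalue of $r(\Sigma)$, one relaxation step acts by
\begin{equation}\label{eq:S}
\xi\mapsto s\xi,\qquad
\begin{pmatrix}\eta\\ t\zeta\end{pmatrix}\mapsto
\begin{pmatrix}r&-r\\ s(1-r)&sr\end{pmatrix}\begin{pmatrix}\eta\\ t\zeta\end{pmatrix}.
\end{equation}
The operator $T_k$ annihilates isolated modes, and acts on each block by
\begin{equation}\label{eq:T}
\xi_H=p\cdot\xi-\sigma\cdot\zeta,\qquad \eta_H=g\cdot\eta,\qquad \zeta_H=\sigma\cdot\xi+p\cdot\zeta .
\end{equation}
The interpolant of a coarse error with $\eta_H=0$ has $\xi_j=p_j\xi_H$.
\end{lemma}

\begin{proof}
In the variables $(\xi,\eta,\bar\tau)$, where $\bar\tau=\tau_n/\sqrt{2\beta}$, the form $[\cdot,\cdot]$ has the matrix
\[
\begin{pmatrix}1&0&0\\0&1&-\kappa\\0&-\kappa&0\end{pmatrix},
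\]
and $\alpha^{-1}C_f^{-1}$ becomes $tI$. The residual is therefore $(\xi,\zeta,-\kappa\eta)$. From \eqref{eq:bsr1} and \eqref{eq:bsr2},
\[
\kappa\,\delta\bar\tau=(1-r)(\eta/t-\zeta),\qquad \delta\xi=t\xi,\qquad \delta\eta=t(\zeta+\kappa\,\delta\bar\tau).
\]
Subtracting these updates from the error gives \eqref{eq:S}.

Before the rotation in \eqref{eq:coord}, restriction acts on each component of the residual as the row $(q_0,\dots,q_3)$, and interpolation acts as its transpose. Passing from the frame of mode $n^j$ to the coarse frame rotates the first two components through the angle $\phi_j-\phi_H$. This gives \eqref{eq:T} and the last statement.
\end{proof}

\begin{lemma}\label{lem:symbols}
Let $\chi(w)=(1-w)(1-w/2)$ and $|x|^2=x_1^2+x_2^2$.
\begin{enumerate}
\item[(a)] Every mode satisfies $1+3s\ge|x|^2/4$. High and isolated modes satisfy $|s|\le\frac13$.
\item[(b)] In every block, $s_0\le\chi(w)$, $3s_3\le\chi(w)\le1-w/2$, and $s_1,s_2\le0$. If $s_0>\frac13$, then $w<0.55$, $s_3>0$ and $|3s_1|,|3s_2|\le3w/2$.
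\item[(c)] In every block, $\lambda_0\le\lambda_H$ and
\[
\sin^2(\phi_0-\phi_H)\le\Bigl(\frac{\lambda_H-\lambda_0}{\lambda_H+\lambda_0}\Bigr)^2\le0.0631\,w^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding $t$ gives $1+3s=|x|^2+x_1x_2\bigl(1+\frac{x_1+x_2}2\bigr)$. The last term is nonnegative if $x_1x_2\ge0$. Otherwise $|x_1+x_2|\le1$, and the term is at least $-\frac32|x_1x_2|\ge-\frac34|x|^2$. For an isolated mode, $1+3s=|x|^2<1$. The upper bound for high modes, known from \cite{GH}, follows from (b).

For (b), we have
\begin{align*}
6t_0&=w(3-w_1)(3-w_2)\ge w(9-3w),\\
6t_3&=(4-w)(1+w_1)(1+w_2)\ge(4-w)(1+w),\\
-6s_1&=3w_1(1-w_1)+w_2(1+w_1)(1+w_1-w_2)\ge0,
\end{align*}
and symmetrically for $s_2$. These give the first assertions. Since $\chi<\frac13$ on $[0.55,2]$, the condition $s_0>\frac13$ implies $w<0.55$. In that range, $6t_3\le(4-w)(1+w/2)^2<6$ and $-6s_1\le3w_1+1.55^2w_2\le3w$.

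For (c), note that
\begin{equation}\label{eq:angle}
|\sin(\phi_j-\phi_H)|=\frac{|\lambda_j-\lambda_H|}{\kappa_j\kappa_H}\le\frac{|\lambda_j-\lambda_H|}{\lambda_j+\lambda_H}.
\end{equation}
We have $\lambda_H=\mu(\ell_H(x_1)+\ell_H(x_2))$ with $\ell_H(x)=\frac14\ell(2x^2-1)=3(1-x^2)/(1+2x^2)$. For $0<x<1$,
\begin{equation}\label{eq:ratio}
0\le\frac{\ell_H(x)-\ell(x)}{\ell_H(x)+\ell(x)}=\frac{3x(1-x)}{4+3x+5x^2}\le\frac{3(1-x)}{3+4\sqrt5}.
\end{equation}
Since $9/(3+4\sqrt5)^2<0.0631$, the claim follows.
\end{proof}

From \eqref{eq:q}, Lemma~\ref{lem:symbols}(c) and $\lambda_0/\lambda_H\le\kappa_0/\kappa_H\le1$, we also obtain
\begin{equation}\label{eq:sizes}
0<p_0,g_0\le1,\qquad p_0^2\ge\tfrac16,\qquad
(1-p_0)+(1-g_0)+|\sigma_0|+|q_1|+|q_2|\lesssim w,\qquad |q_3|\lesssim w^2 .
\end{equation}

\subsection{A sharp two-level inequality}

For a smooth mode, the fraction $1-p_0^2$ missed by the coarse grid is $O(w^2)$, while the damping $1-s_0$ is of order $w$. The next lemma shows that, for up to three steps on each side, the smooth modes therefore never limit convergence. Define
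\[
\delta_\nu=9^{-\nu}\quad(\nu=1,2,3),\qquad \delta_\nu=\frac1{24\nu^2}\quad(\nu\ge4).
\]

\begin{lemma}\label{lem:key}
Let $\nu\ge1$ and $\delta=\delta_\nu$. In every block, for all $\xi\in\mathbb R^4$ and with $\xi_j'=s_j^\nu\xi_j$,
\[
\Gamma(\xi):=\delta\|\xi\|^2-\|\xi'\|^2+(1-\delta)(p\cdot\xi')^2\ge0 .
\]
\end{lemma}

\begin{proof}
Put $y_j=s_j^{2\nu}/\delta$. Since $\delta\ge9^{-\nu}$, we have $y_j\le(3s_j)^{2\nu}\le1$ for $j\ge1$. Write
\begin{equation}\label{eq:split}
\Gamma=\Gamma_++\delta(1-y_0)\xi_0^2,\qquad
\Gamma_+=(1-\delta)(p\cdot\xi')^2+\delta\sum_{j\ge1}(1-y_j)\xi_j^2\ge0 .
\end{equation}
If $y_0\le1$, we are done. Assume $y_0>1$. By Lemma~\ref{lem:symbols}, $s_0>\frac13$, $w<0.55$, and $y_j<1$ for $j\ge1$. Set
\[
H=\sum_{j\ge1}\frac{q_j^2y_j}{1-y_j},\qquad e=1-p_0^2+H,\qquad d=\frac{\delta(s_0^{-2\nu}-1)}{1-\delta}\in(0,1).
\]
The Cauchy-Schwarz inequality, applied to $p_0\xi_0'=p\cdot\xi'-\sum_{j\ge1}p_js_j^\nu\xi_j$, gives
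\begin{equation}\label{eq:CS}
(1-\delta)\,p_0^2\,(\xi_0')^2\le(1+H)\,\Gamma_+ .
\end{equation}
Since $\Gamma=\Gamma_+-(1-\delta)(1-d)(\xi_0')^2$ and $(1-d)(1+H)\le1-d+H$, we obtain
\begin{equation}\label{eq:margin}
\Gamma\ge p_0^{-2}(d-e)\,\Gamma_+ .
\end{equation}
It remains to prove $d>e$.

We first bound $e$. Let $\bar y=(3w/2)^{2\nu}$. Then $y_1,y_2\le\bar y$, and $y_3/(1-y_3)\le(\chi^{-2}-1)^{-1}\le1/(3w)$. Also $1-p_0^2\le W_1+W_2+0.0631w^2$, and $W_1W_2/(3w)\le2w_1w_2\Phi(w)$. Therefore
\begin{equation}\label{eq:e}
e\le\frac{W_1+W_2}{1-\bar y}+\frac{W_1W_2}{3w}+0.0631w^2\le w^2\Bigl(\frac{\Phi(w)}{1-\bar y}+0.0631\Bigr).
\end{equation}
Since $\Phi(0.55)<0.276$, the ratio $e/w^2$ is at most $0.93$ for $\nu=1$, at most $0.58$ for $\nu=2$, and at most $0.47$ for $\nu\ge3$.

To bound $d$, we use $s_0^{-2\nu}\ge\chi^{-2\nu}$ and truncate the Taylor series of $\chi^{-2\nu}$, whose coefficients are positive. For $\nu=1$ and $\nu=2$, respectively,
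\[
\frac d{w^2}\ge\frac18\Bigl(\frac3w+5.75\Bigr)>1.3,\qquad
\frac d{w^2}\ge\frac1{80}\Bigl(\frac6w+20.5+52.5w\Bigr)\ge\frac{20.5+2\sqrt{315}}{80}>0.69 .
\]
For $\nu\ge4$, we use $\chi^{-2\nu}\ge\exp(3\nu w)$ and $\exp(y)-1\ge y+y^2/2+y^3/6\ge1.3y^2$. They give $d/w^2\ge11.7/24>0.48$.

The case $\nu=3$ is the tight one. Here
\[
728\,d/w^2\ge 9/w+44+157w+454w^2+1126w^3+2491w^4 .
\]
The identity
\[
(3-4w+2w^2)\bigl(\tfrac13+\tfrac79w+\tfrac43w^2\bigr)-(1+w)=\tfrac19w^2(14-34w+24w^2)\ge0
\]
shows that $728\,\Phi(w)\le61+142w+243w^2$. For $w<0.55$, we also have $728\,\Phi(w)\bar y/(1-\bar y)\le3350w^6\le1100w^4$. Finally, $728\cdot0.0631<46$. Thus \eqref{eq:e} gives
\[
728\,(d-e)/w^2\ge F(w)-63,\qquad F(w)=9/w+15w+211w^2+1126w^3 .
\]
The function $F$ is convex for $w>0$, with $F(0.2)=65.448$ and $F'(0.2)=9.52$. Hence $F(w)\ge65.448-0.2\cdot9.52>63.5$, and $d>e$ in this case too.
\end{proof}

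\subsection{The multigrid convergence factor}

\begin{theorem}\label{thm:exact}
Consider the method of Section~\ref{sec:disc} with exact BSR, any $\beta>0$, $N_0\ge2$, $L\ge1$, any cycle index $\gamma\ge1$, and $\nu_1,\nu_2\ge1$. Then $\rho(E_L)\le(\delta_{\nu_1}\delta_{\nu_2})^{1/2}$. After the first cycle, the iterates satisfy the discrete state equation, and each further cycle multiplies the error norm $\|v\|_A$ by at most this number. If $\nu_1,\nu_2\le3$, then
\[
\rho(E_L)=3^{-(\nu_1+\nu_2)} .
\]
\end{theorem}

\begin{proof}
Let $R_k$ map $\xi$ to the vector of the values $p\cdot\xi$ over all blocks, so $\|R_k\|\le1$. We regard $s$ as a diagonal matrix. Define
\begin{equation}\label{eq:Ehat}
\widehat E_0=0,\qquad \widehat E_k=s^{\nu_2}\bigl(Z_k+R_k^T\widehat E_{k-1}^{\gamma}R_k\bigr)s^{\nu_1},\qquad Z_k=I-R_k^TR_k\ge0 .
\end{equation}
By \eqref{eq:S} with $r=0$, the range of $E_k$ lies in $\{\eta=0\}$. We claim that $E_k$ maps $(\xi,0,\zeta)$ to a vector of the form $(\widehat E_k\xi,0,*)$, and that this vector does not depend on $\zeta$.

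Indeed, pre-smoothing gives $(\xi',0,0)$ with $\xi'=s^{\nu_1}\xi$, and $T_k$ maps this to $(R_k\xi',0,*)$. By induction, the coarse correction is $((I-\widehat E_{k-1}^\gamma)R_k\xi',0,*)$. Interpolation acts on its first component by $R_k^T$, and post-smoothing proves the claim. It follows that $E_L$ is block triangular, with diagonal blocks $0$, $\widehat E_L$ and $0$. Since $\|v\|_A=\|\xi\|$ when $\eta=0$, it suffices to bound $\|\widehat E_L\|$.

Summing Lemma~\ref{lem:key} over the blocks, and using $|s|\le\frac13$ on isolated modes, we get
\begin{equation}\label{eq:McC}
\|Z_k^{1/2}s^\nu\xi\|^2+\delta_\nu\|R_ks^\nu\xi\|^2\le\delta_\nu\|\xi\|^2 .
\end{equation}
Let $\bar\delta=(\delta_{\nu_1}\delta_{\nu_2})^{1/2}$, and suppose that $\|\widehat E_{k-1}\|\le\bar\delta$. Then, by the Cauchy-Schwarz inequality and \eqref{eq:McC},
\[
|\langle\widehat E_k\xi,\tilde\xi\rangle|
\le\|Z_k^{1/2}s^{\nu_1}\xi\|\,\|Z_k^{1/2}s^{\nu_2}\tilde\xi\|+\bar\delta\,\|R_ks^{\nu_1}\xi\|\,\|R_ks^{\nu_2}\tilde\xi\|
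\le\bar\delta\,\|\xi\|\,\|\tilde\xi\| .
\]
Hence $\|\widehat E_L\|\le\bar\delta$.

For the lower bound, consider the mode $n=(N_L/2,N_L/2)$. It is isolated and has $s=-\frac13$. The error with $(\xi,\eta,\zeta)=(1,0,0)$ in this mode is therefore an eigenvector of $E_L$, with eigenvalue $(-\frac13)^{\nu_1+\nu_2}$.
\end{proof}

Next, we show that the restriction on the number of steps is necessary.

\begin{theorem}\label{thm:threshold}
Consider exact BSR with $\nu_1,\nu_2\ge1$, and let $\nu=\nu_1+\nu_2$. If $\nu\le6$, the two-grid convergence factor equals $3^{-\nu}$. There is an absolute constant $h_*>0$ such that, for all $\nu\ge7$, $\beta>0$ and $h_L\le h_*$, the two-grid factor is larger than $3^{-\nu}$. The latter statement also holds for every multigrid cycle with $\nu_1=\nu_2\ge4$.
\end{theorem}

\begin{proof}
The two-grid matrix $s^{\nu_2}Z_Ls^{\nu_1}$ has the same spectrum as the symmetric matrix $Z_L^{1/2}s^\nu Z_L^{1/2}$, which depends only on $\nu$. So the first statement follows from Theorem~\ref{thm:exact}.

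Take the unit vector of a low mode and apply $Z_L^{1/2}$ to it. The Rayleigh quotient of $Z_L^{1/2}s^\nu Z_L^{1/2}$ at the resulting vector is
\[
s_0^\nu(1-p_0^2)+\frac{p_0^2}{1-p_0^2}\sum_{j\ge1}s_j^\nu p_j^2 .
\]
As $(x_1,x_2)\to(\frac45,1)$, we have $(s_0,s_1,s_2,s_3)\to(\frac{18}{25},-\frac2{25},-\frac2{75},\frac6{25})$ and $1-q_0^2\to\frac1{190}$. Every sufficiently fine grid thus has a block with $s_0\ge0.715$, all $s_j\ge-0.1$, and $1-p_0^2\ge1-q_0^2\ge\frac1{195}$. Since $\sum_{j\ge1}p_j^2\le1-p_0^2$, the quotient is at least $3^{-\nu}(2.145^\nu/195-0.3^\nu)$. This exceeds $3^{-\nu}$ for $\nu\ge7$.

If $\nu_1=\nu_2$, then \eqref{eq:Ehat} shows by induction that all $\widehat E_k$ are positive semidefinite. Hence $\widehat E_L\ge s^{\nu_1}Z_Ls^{\nu_1}$, which proves the last statement.
\end{proof}

\begin{corollary}
Theorems~\ref{thm:exact} and~\ref{thm:threshold} remain true if $-\Delta$ in \eqref{eq:state} is replaced by $-a_1\partial_1^2-a_2\partial_2^2+a_0$, with any constants $a_1,a_2>0$ and $a_0\ge0$, while $C_f$ is left unchanged.
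\end{corollary}

\begin{proof}
Lemma~\ref{lem:rep} holds with $\lambda=\mu(a_1\ell(x_1)+a_2\ell(x_2))+\sqrt{2\beta}\,a_0$. The two theorems use $\lambda$ only through Lemma~\ref{lem:symbols}(c), which still follows from \eqref{eq:angle} and \eqref{eq:ratio}.
\end{proof}

\section{Convergence analysis for inexact relaxation}\label{sec:inexact}

We now consider the $V(\nu,\nu)$-cycle with the polynomial \eqref{eq:poly}. In this section,
\[
\nu\in\{1,2,3\},\qquad \delta=9^{-\nu},\qquad 2\le N_0\le4,\qquad m\ge1296,\qquad \varepsilon=m^{-1/6}.
\]
The iterates no longer satisfy the state equation, and all three coordinates interact. We will bound this interaction by the remainders $\Gamma$, which were discarded in \eqref{eq:McC}.

\subsection{Estimates on a single level}

\begin{lemma}\label{lem:strict}
With the notation of Lemma~\ref{lem:key},
\[
(\sigma\cdot\xi')^2\lesssim w\,\Gamma,\qquad w\,(p\cdot\xi')^2\lesssim\Gamma,\qquad\text{and}\qquad (p\cdot\xi'-\xi_0)^2\lesssim w\,\Gamma\ \text{ if }w\le\tfrac14 .
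\]
\end{lemma}

\begin{proof}
First let $y_0>1$. The proof of Lemma~\ref{lem:key} gives $d-e\gtrsim w^2$, $d\gtrsim w$ and $e\le w^2$. Together these imply $d-e\gtrsim w$, so $\Gamma\gtrsim w\Gamma_+$ by \eqref{eq:margin}. By \eqref{eq:split}, \eqref{eq:CS} and Lemma~\ref{lem:symbols}(b),
\[
\Gamma_+\gtrsim(p\cdot\xi')^2+\xi_0^2+\xi_1^2+\xi_2^2+w\xi_3^2 .
\]
By \eqref{eq:sizes} and $1-s_0^\nu\lesssim w$, we have $(\sigma\cdot\xi')^2+(p\cdot\xi'-\xi_0)^2\lesssim w^2\Gamma_+$. All three estimates follow.

Now let $y_0\le1$. Then $s_0\le\frac13$, so $w\ge\frac49$ and the third estimate does not apply. Also $\Gamma\ge\Gamma_+$, which gives the second estimate. For $j\ge1$, Lemma~\ref{lem:symbols} gives
\[
1-y_j\ge(1+3s_j)(1-3s_j)\ge|x|^2w/8 .
\]
Hence $|x|^2\xi_j^2\lesssim\Gamma$ for $j\ge1$. Since $p_0^2\ge\frac16$ and $(p\cdot\xi')^2\lesssim\Gamma$, we obtain $|x|^2\|\xi'\|^2\lesssim\Gamma$. The functions $\ell$ and $\ell_H$ are Lipschitz on $[-1,1]$, with $\ell(0)=\ell_H(0)$, and $\lambda_H\ge2\mu w\gtrsim\mu$. So \eqref{eq:angle} gives $|\sigma_j|\lesssim|x|$ for all $j$, and the first estimate follows.
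\end{proof}

For any mode, put
\[
\vartheta=\theta_1^2+\theta_2^2,\qquad
\widehat m=m\,\vartheta^2\Bigl(\frac{1+\mu^2\vartheta^2}{1+\mu^2}\Bigr)^2 .
\]
Then $\vartheta\asymp w\asymp t$ and $\widehat m\gtrsim m\vartheta^6$.

\begin{lemma}\label{lem:r}
In every mode, $0\le r\le\exp(-c\widehat m)$, $1-r\lesssim\widehat m$ and $r\vartheta\lesssim\varepsilon$. In every block, $|g_j|\,r_j\lesssim\varepsilon w$ for $j=1,2,3$. The result $(\eta',\zeta')$ of $\nu$ relaxation steps satisfies
\begin{equation}\label{eq:steps}
|\eta'|\le\min(1,2r)|\eta|+3rt|\zeta|,\qquad
|\zeta'|\le\frac{3(1-r)}t|\eta|+\min(1,2r)|\zeta| .
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalue of $\Sigma/\Lambda$ is
\[
\varsigma=\frac{w\,\bigl(h^{-4}\widetilde M^2+\mu^2\widetilde K^2\bigr)}{4(1+16\mu^2)} .
\]
Since $\frac19\le h^{-2}\widetilde M\le1$, $\widetilde K\le4$ and $\widetilde K\asymp w$, we have $0<\varsigma\le1$ and $m\varsigma^2\asymp\widehat m$. The number $\varsigma_*=\Lambda_*/\Lambda\ge\frac1{18}$ is the value of $\varsigma$ at the cosines $(-1,1)$ and $(1,-1)$. From $r=(1-\varsigma^2/\varsigma_*^2)^2(1-\varsigma^2)^m$, we get
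\[
0\le r\le\exp\bigl((648-m)\varsigma^2\bigr)\le\exp(-m\varsigma^2/2),\qquad 1-r\le(648+m)\varsigma^2 .
\]
In particular, $r\vartheta\le\vartheta\exp(-cm\vartheta^6)\lesssim\varepsilon$.

High modes have $\varsigma\gtrsim1$, so $(1-\varsigma^2)^m\lesssim\varepsilon$ for them. Moreover, $\varsigma$ is a polynomial in the cosines whose coefficients are bounded uniformly in $\mu$. Thus $|\varsigma_j-\varsigma_*|\lesssim w$ for $j=1,2$. It follows that $r_1,r_2\lesssim\varepsilon w^2$ and $r_3\lesssim\varepsilon$. Since $\kappa_j/\kappa_H\le\max(1,\lambda_j/\lambda_H)\lesssim1/w$, \eqref{eq:sizes} gives $|g_1|,|g_2|\lesssim1$ and $|g_3|\lesssim w$. This proves the bound on $|g_j|r_j$.

Finally, the matrix in \eqref{eq:S} is dominated entrywise by $\left(\begin{smallmatrix}r&r\\1-r&r\end{smallmatrix}\right)$. The first three powers of this matrix have diagonal entries $r$, $r$ and $r^2(3-2r)$, each at most $\min(1,2r)$. Their upper right entries are at most $3r$, and their lower left entries are at most $3(1-r)$. This is \eqref{eq:steps}.
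\end{proof}

\subsection{Estimates across the levels}

Fix an error $z=(\xi,\eta,\zeta)$ on level $L$, and follow it down the $V$-cycle:
\[
z_L=z,\qquad z_k'=\mathcal S_k^\nu z_k,\qquad z_{k-1}=T_kz_k'\qquad(1\le k\le L).
\]
From now on, a subscript $k$ denotes the level. For example, $w_k$ is the value of $w$ for the mode under consideration on level $k$.

For $n\in I_L$, let $k_n$ be the least $k$ with $n\in I_k$. The mode $n$ is low on the levels $k>k_n$. On level $k_n$ it is high or isolated, unless $k_n=0$. We have
\begin{equation}\label{eq:w}
\vartheta_{k-1}=4\vartheta_k,\qquad 2w_k\le w_{k-1}\le4w_k,\qquad \sum_kw_k\lesssim1 .
\end{equation}
Also, $w_{k_n}\ge1$ if $k_n\ge1$. If $k_n=0$, then $w_{k_n}\ge2-\sqrt2$, because $N_0\le4$.

For $k_n<k\le L$, we write \eqref{eq:T} for the block of $n$ as
\begin{equation}\label{eq:chain}
\xi_{k-1}(n)=\bar\xi_k-e_k,\qquad \eta_{k-1}(n)=g_0\eta_k'(n)+a_k,\qquad \zeta_{k-1}(n)=p_0\zeta_k'(n)+b_k,
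\end{equation}
where the following quantities also depend on $n$:
\[
\bar\xi_k=p\cdot\xi_k',\qquad e_k=\sigma\cdot\zeta_k',\qquad
a_k=\sum_{j\ge1}g_j\eta_k'(n^j),\qquad
b_k=\sigma\cdot\xi_k'+\sum_{j\ge1}p_j\zeta_k'(n^j).
\]
Let $\Gamma_k(n)\ge0$ be the value of $\Gamma$ at the part of $\xi_k$ in this block, and let $D=\sum_{n,k}\Gamma_k(n)$. We define five vectors indexed by $n\in I_L$:
\begin{gather*}
\mathsf U(n)=\max_k|\eta_k(n)|+\max_k|\eta_k'(n)|+\sum_kw_k|\zeta_k'(n)|,\\
\mathsf A(n)=\max_k\frac{|a_k|}{w_k},\qquad \mathsf B(n)=\sum_k|b_k|,\qquad
\mathsf E(n)=\sum_k|e_k|,\qquad \mathsf X(n)=\max_k|\bar\xi_k| .
\end{gather*}
Each maximum or sum runs over the levels on which its terms are defined, and is zero if there are none.

\begin{lemma}\label{lem:chain}
For every $n\in I_L$, we have $\mathsf U(n)\lesssim|\eta(n)|+\mathsf A(n)+\varepsilon\bigl(|\zeta(n)|+\mathsf B(n)\bigr)$.
\end{lemma}

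\begin{proof}
We omit $n$, and denote the right-hand side by $Q$. By \eqref{eq:w}, $\sum_k|a_k|\lesssim\mathsf A$. The product $\mu_k\vartheta_k$ does not depend on $k$, and $\mu_k$ increases with $k$. Hence $\widehat m_k/\vartheta_k^2$ decreases with $k$, and $\widehat m_{k-1}\ge16\,\widehat m_k$. We divide the levels $\max(k_n,1)\le k\le L$ into two intervals, either of which may be empty.

\emph{The finer levels, where $\widehat m_k\le1$.} Let $\vartheta_*$ be the largest $\vartheta_k$ on these levels. Then $\vartheta_*\lesssim\varepsilon$ and $1-r_k\lesssim\widehat m_k\le(\vartheta_k/\vartheta_*)^2$. So \eqref{eq:steps} gives
\begin{equation}\label{eq:fine}
|\eta_k'|+\vartheta_*|\zeta_k'|\le\bigl(1+C\vartheta_k/\vartheta_*\bigr)\bigl(|\eta_k|+\vartheta_*|\zeta_k|\bigr).
\end{equation}
The product of these factors is bounded, since $\sum_k\vartheta_k/\vartheta_*\le\frac43$. By \eqref{eq:chain}, passing to the next level adds at most $|a_k|+\vartheta_*|b_k|$. Thus $|\eta_k'|+\vartheta_*|\zeta_k'|\lesssim Q$ on these levels, and the sum of $\vartheta_k|\zeta_k'|$ over them is $\lesssim Q$.

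\emph{The coarser levels, where $\widehat m_k>1$.} On these levels, $\sum_kr_k\lesssim1$. By \eqref{eq:steps}, there is $C_0$ such that $\vartheta_k|\zeta_k'|\le C_0|\eta_k|+2r_k\vartheta_k|\zeta_k|$. Put $J_k=4C_0|\eta_k'|+\vartheta_k|\zeta_k'|$. Then
\[
J_k\le C_0|\eta_k|+Cr_k\bigl(|\eta_k|+\vartheta_k|\zeta_k|\bigr).
\]
Since $r_k\vartheta_k\lesssim\varepsilon$, this gives $J_L\lesssim Q$ if $L$ is one of these levels. For $k<L$, it gives, with \eqref{eq:chain},
\[
J_k\le\bigl(\tfrac14+Cr_k\bigr)J_{k+1}+C\bigl(|a_{k+1}|+\varepsilon|b_{k+1}|\bigr).
\]
If $k+1$ is one of the finer levels, then $J_{k+1}\lesssim Q$ by the first part. A product of $i$ consecutive factors $\frac14+Cr_k$ is at most $4^{-i}\exp(4C\sum_kr_k)\lesssim4^{-i}$. Hence $\sum_kJ_k\lesssim Q$.

We have bounded the primed terms of $\mathsf U$. The remaining term is bounded by $|\eta_{k-1}|\le|\eta_k'|+|a_k|$.
\end{proof}

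\begin{lemma}\label{lem:global}
Let $Y=\|\eta\|+\varepsilon\|\zeta\|+\varepsilon\sqrt D$. If $m$ exceeds an absolute constant, then
\[
\|\mathsf U\|+\|\mathsf A\|+\|\mathsf E\|\lesssim Y,\qquad \|\mathsf B\|+\|\mathsf X\|\lesssim Y+\sqrt D .
\]
\end{lemma}

\begin{proof}
Let $n'$ be high or isolated on level $k\ge1$. Since $w_k(n')\ge1$,
\begin{equation}\label{eq:terminal}
|\eta_k'(n')|+|\zeta_k'(n')|\le\mathsf U(n').
\end{equation}
If $k<L$, then $w_{k+1}(n')\ge\frac14$, and \eqref{eq:chain} gives $|\zeta_k(n')|\le4\mathsf U(n')+\mathsf B(n')$. If $k=L$, then $\zeta_k(n')=\zeta(n')$. In both cases, \eqref{eq:steps} yields $|\eta_k'(n')|\lesssim r_k(n')\,(\mathsf U+\mathsf B+|\zeta|)(n')$. With \eqref{eq:sizes} and Lemmas~\ref{lem:strict} and~\ref{lem:r}, we obtain for the block of $n$ on level $k$
\begin{align*}
|a_k|&\lesssim\varepsilon w_k\sum_{j\ge1}(\mathsf U+\mathsf B+|\zeta|)(n^j),\\
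|b_k|&\lesssim\bigl(w_k\Gamma_k(n)\bigr)^{1/2}+w_k\sum_{j\ge1}\mathsf U(n^j),\\
|e_k|&\lesssim w_k|\zeta_k'(n)|+w_k\sum_{j\ge1}\mathsf U(n^j).
\end{align*}
Each index in $I_L$ occurs as $n^j$, $j\ge1$, for at most one triple $(k,n,j)$. We apply the Cauchy-Schwarz inequality in $k$, use $\sum_kw_k\lesssim1$, and sum the squares over $n$. This gives
\[
\|\mathsf A\|\lesssim\varepsilon\bigl(\|\mathsf U\|+\|\mathsf B\|+\|\zeta\|\bigr),\qquad
\|\mathsf B\|\lesssim\sqrt D+\|\mathsf U\|,\qquad \|\mathsf E\|\lesssim\|\mathsf U\| .
\]
Lemma~\ref{lem:chain} now gives $\|\mathsf U\|\lesssim Y+\varepsilon\|\mathsf U\|$. For small $\varepsilon$, the bounds on $\mathsf U$, $\mathsf A$, $\mathsf E$ and $\mathsf B$ follow.

It remains to bound $\mathsf X$. If $w_k\ge\frac1{16}$, then $|\bar\xi_k|\lesssim\Gamma_k^{1/2}$ by Lemma~\ref{lem:strict}. If $w_k<\frac1{16}$, then $w_{k-1}<\frac14$, and so $k-1>k_n$. In that case, \eqref{eq:chain} and the third estimate of Lemma~\ref{lem:strict} give
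\[
|\bar\xi_k|\le|\bar\xi_{k-1}|+C(w_{k-1}\Gamma_{k-1})^{1/2}+|e_k| .
\]
We iterate this until we reach a level with $w_k\ge\frac1{16}$, and find $\mathsf X(n)\lesssim(\sum_k\Gamma_k(n))^{1/2}+\mathsf E(n)$. Thus $\|\mathsf X\|\lesssim\sqrt D+Y$.
\end{proof}

\subsection{The convergence factor of the linear-cost $V$-cycle}

\begin{theorem}\label{thm:inexact}
There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $\nu\in\{1,2,3\}$ and $2\le N_0\le4$. For every $\beta>0$ and $L\ge1$, the $V(\nu,\nu)$-cycle of Section~\ref{sec:disc} with the inexact relaxation \eqref{eq:poly} satisfies
\[
\rho(E_L)=\|E_L\|_*=9^{-\nu}.
\]
Here $\|\cdot\|_*$ is a norm with $\|z\|_*^2\asymp v^TAv+\tau^TBA^{-1}B^T\tau$. One cycle costs $O(mh_L^{-2})$ operations.
\end{theorem}

\begin{proof}
By \eqref{eq:forms} and \eqref{eq:S}, $\mathcal S_k$ is self-adjoint with respect to the indefinite form $[\cdot,\cdot]$. By definition, $T_k$ is the adjoint of $P$. So \eqref{eq:E} shows that $E_k$ is self-adjoint, and that
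\[
[E_kz_k,z_k]=[z_k',z_k']-[z_{k-1},z_{k-1}]+[E_{k-1}z_{k-1},z_{k-1}].
\]
Summing over $1\le k\le L$, we obtain $[E_Lz,z]=\Pi+\Psi+\Theta$, where
\begin{gather*}
\Pi=\sum_k\bigl(\|\xi_k'\|^2-\|\bar\xi_k\|^2\bigr),\qquad
\Psi=\sum_k\bigl(\|\bar\xi_k\|^2-\|\xi_{k-1}\|^2\bigr),\\
\Theta=\sum_k\bigl(\langle\eta_k',2\zeta_k'-\eta_k'\rangle-\langle\eta_{k-1},2\zeta_{k-1}-\eta_{k-1}\rangle\bigr).
\end{gather*}
Since $\bar\xi_k=R_k\xi_k'$, we have $\Pi\ge0$. The definition of $\Gamma$, together with $|s|\le\frac13$ on isolated modes, gives
\[
\|\xi_k'\|^2-\|\bar\xi_k\|^2\le\delta\|\xi_k\|^2-\delta\|\bar\xi_k\|^2-\sum_n\Gamma_k(n).
\]
Hence $\Pi\le\delta\|\xi\|^2-\delta\Psi-D$, and
\begin{equation}\label{eq:main}
|[E_Lz,z]|\le\delta\|\xi\|^2-D+2|\Psi|+|\Theta| .
\end{equation}

By \eqref{eq:chain}, $|\Psi|\le\|\mathsf E\|\,(2\|\mathsf X\|+\|\mathsf E\|)$. In $\Theta$, the high and isolated modes of all levels contribute at most $C\|\mathsf U\|^2$ in absolute value, by \eqref{eq:terminal}. A low mode $n$ on level $k$, together with the mode $n$ on level $k-1$, contributes
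\[
2(1-g_0p_0)\eta_k'\zeta_k'-(1-g_0^2)(\eta_k')^2-2g_0\eta_k'(b_k-a_k)-2p_0a_k\zeta_k'-a_k(2b_k-a_k).
\]
By \eqref{eq:sizes} and $|a_k|\le w_k\mathsf A(n)$, the sum over $k$ of the absolute values of these terms is at most a constant times $(\mathsf U+\mathsf A)(n)\,(\mathsf U+\mathsf A+\mathsf B)(n)$. Therefore Lemma~\ref{lem:global} gives
\[
2|\Psi|+|\Theta|\le CY\bigl(Y+\sqrt D\bigr)\le D+C_1\bigl(\|\eta\|^2+\varepsilon^2\|\zeta\|^2\bigr).
\]
The second inequality holds for small $\varepsilon$ by Young's inequality, since $\sqrt D$ enters $Y$ with the factor $\varepsilon$. The terms $D$ cancel in \eqref{eq:main}, and we obtain
\begin{equation}\label{eq:final}
|[E_Lz,z]|\le\delta\|\xi\|^2+C_1\|\eta\|^2+C_1\varepsilon^2\|\zeta\|^2 .
\end{equation}

Let $G=2C_1/\delta$, and define
\[
\|z\|_*^2=\|\xi\|^2+G\|\eta\|^2+G^{-1}\|\zeta-\eta/2\|^2 .
\]
By \eqref{eq:forms}, this norm has the stated equivalence. Choose $m_0$ so large that, in addition, $\varepsilon G\le1$. Since $\|\zeta\|^2\le2\|\zeta-\eta/2\|^2+\|\eta\|^2/2$, the right-hand side of \eqref{eq:final} is then at most $\delta\|z\|_*^2$. The form $[E_Lz,\tilde z]$ is symmetric, so $|[E_Lz,\tilde z]|\le\delta\|z\|_*\|\tilde z\|_*$. Moreover, $[z,z]=\|\xi\|^2+2\langle\eta,\zeta-\eta/2\rangle$ shows that $\|z\|_*=\sup\{[z,\tilde z]:\|\tilde z\|_*=1\}$. Hence $\|E_L\|_*\le\delta$.

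The eigenvector found in the proof of Theorem~\ref{thm:exact} does not depend on $r$, so $\rho(E_L)\ge\delta$. Finally, a relaxation step on level $k$ costs $O(mh_k^{-2})$ operations, and these costs form a geometric series.
\end{proof}

\begin{remark}
Each feature of \eqref{eq:poly} has a role in the proof. The paired weights make $1-r$ vanish to second order in $\Sigma$, so that the product of the factors in \eqref{eq:fine} stays bounded as $\beta\to0$. The weight $1/\Lambda_*$ makes the inner solve exact at the frequencies $(\pi,0)$ and $(0,\pi)$. These alias to the smoothest modes with coefficients $g_1$ and $g_2$ that need not be small. We make no claim for Jacobi sweeps with a single positive weight, or for the inner $V$-cycles used in \cite{He}.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined the multilevel convergence factor of undamped stiffness-based Braess-Sarazin multigrid for distributed control on uniform grids of the unit square. With one to three steps before and after the coarse-grid correction, it equals the corresponding power of the smoothing factor $\frac13$, for all regularization parameters and any number of levels. The equality fails beyond six steps. For symmetric $V$-cycles it persists at linear cost, when the Schur complement solve is replaced by enough sweeps of a suitable Richardson iteration.

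Our proof does not give a practical value of $m_0$, and it would be useful to know how few sweeps suffice. One-sided cycles, damped relaxation, three dimensions and the Stokes control problem are not covered by our analysis.

\end{document}
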